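# Clone2Cell: Recovering the State and Fate of a Single Cell From Destructively Sequenced Clones

Claude

*Autonomous unpublished manuscript*

## Abstract

Genetic barcoding is used to relate the gene expression of a cell to that of its descendants. Sequencing destroys the cell, however, so a barcode only links the state of one cell to the fates of its relatives. We prove that such data nevertheless determine the joint law of the state and the fate of *one and the same cell*, and more generally of any number of mutually exclusive measurements on it. The result holds for binary Markov branching processes with arbitrary hidden variables, unknown time-varying dynamics and unknown measurement noise. It needs one static barcode and no lineage tree. If growth before the first harvest is independent of the state, the recovered law is that of a typical cell. Otherwise it is a bounded reweighting of that law, and we show that the reweighting cannot be removed in general. The proof continues the sampling probability analytically beyond one, to a limit in which relatives become identical twins. It yields an estimator whose rate is minimax optimal up to a power of $\log\log n$. That rate is logarithmic in the number $n$ of clones, and we give conditions under which it improves to a polynomial or a parametric one.

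## 1 Introduction

A central aim of single-cell biology is to predict what a cell will become from what it expresses now. In a state–fate experiment, cells receive heritable barcodes and grow into clones. Part of each clone is sequenced at an early harvest, and the rest is cultured and sequenced later (Biddy et al., 2018; Weinreb et al., 2020).

Wu et al. (2021) proposed to treat this as a system identification problem for a Markov branching process. Their method, cell2state, estimates a transition operator and compresses it into a low-dimensional state. Its guarantees assume independent pairs consisting of a cell and its own descendant. In the experiment, no early sequenced cell has any descendants, and the algorithm pairs each early cell with each late cell of the same clone. Such a pair is related through an unobserved ancestor at an unknown time. The resulting bias does not vanish with more data, and it can reverse the sign of a marker gene's association with fate (Section 4.1).

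The transcriptome also need not be the full state of a cell. Weinreb et al. (2020) found that sisters cultured in separate wells agree in fate more often than expression predicts. A correction therefore cannot assume that the observed profile is Markov. The question becomes whether one can learn the joint law of two outcomes that are never observed on the same unit. For ordinary independent units this is impossible (Holland, 1986). We show that it is possible for units that divide.

Our contributions are the following.

- **Identification.** The law of the clone data determines the joint law of all measurements that could be made on a single cell (Theorem 1). The recovered transition law is exactly that of the population if *either* early growth is independent of the state *or* the transcriptome is sufficient for fate. With two wells, the data also decide whether a given embedding is lossless relative to the full hidden state (Corollary 1).
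- **Sample complexity.** We give an estimator that weights within-clone pairs by explicit signed functions of clone size. For dynamics of regularity $\gamma$, its error is $(\log n)^{-2\gamma}$ up to a power of $\log\log n$. No estimator improves on the order $(\log n)^{-2\gamma}$ (Theorem 2).
- **The limit of identification.** When a hidden variable affects growth, two models can produce identically distributed data and have different population transition laws (Theorem 3).
- **Faster rates.** Time-homogeneous jump dynamics with constant growth rates allow a polynomial rate. If expected fate is linear in expected features, a small change to cell2state gives the rate $n^{-1/2}$ (Theorem 4).

**Appendix A** discusses earlier work, and **Appendix C** contains the proofs.

## 2 Markov Branching Process Model for Destructive Barcoding Experiments

A clone starts at time $0$ from one barcoded cell whose state has law $\mu$. The state lies in a Polish space $E$ and may include any hidden variables. Along a lineage it follows a càdlàg Markov process $\xi$ with a Borel, possibly time-dependent, transition function. A cell in state $z$ divides at rate $b(t,z)$ and dies at rate $d(t,z)$. Both daughters start in the state of the mother and then evolve independently. We call growth *neutral* if $b$ and $d$ depend only on $t$.

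At the first harvest $T$, the clone has $N$ cells with states $Z_1,\dots,Z_N$. Independently, each cell is sequenced with probability $p>0$, is placed in well $j\in\{1,\dots,m\}$ with probability $p_j>0$, or is lost. These probabilities are known. Given the states and the allocation, cells produce independent outcomes:

- A sequenced cell in state $z$ gives a profile $X\sim Q(z,\cdot)$ in a Polish space $\mathcal X$.
- A cell in well $j$ gives a *fate* $Y_j\sim H_j(z,\cdot)$. This is the finite point measure on $\mathcal X$, possibly empty, formed by the profiles of its recorded descendants.

The kernels $Q$ and $H_j$ are arbitrary and unknown. In particular, nothing is assumed about growth after time $T$.

The *record* of a clone consists of the unordered profiles $X_1,\dots,X_K$ of its $K$ sequenced cells and, for each well, the sum $S_j$ of the fates of its cells in that well. The genealogy, the number $N$ and the individual fates are not observed. We write $\langle Y,h\rangle=\int h\,dY$, $|Y|=\langle Y,1\rangle$ and $Qg(z)=\int g(x)\,Q(z,dx)$.

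**Definition 1.** *The population state law is $\pi(f)=\mathbb E\sum_{i\le N}f(Z_i)/\mathbb EN$.*

**Definition 2.** *Let $\rho$ be a law on $E$, and draw $Z\sim\rho$. Given $Z$, draw independently $X^{(1)},X^{(2)},\dots\sim Q(Z,\cdot)$ and $Y_j\sim H_j(Z,\cdot)$. The same-cell law $\mathcal J(\rho)$ is the law of $(X^{(1)},X^{(2)},\dots;Y_1,\dots,Y_m)$.*

We write $\mathbb P_\rho,\mathbb E_\rho$ for this construction, and set $X=X^{(1)}$ and $Y=Y_1$. The transition function sought by Wu et al. (2021) is $\mathbb E_\pi[Y(\cdot)\mid X=x]$. No experiment above produces a sample of $(X,Y)$.

**Assumption 1.** *There are $L\ge1$ and $\gamma\in(0,1]$ such that $1/L\le b\le L$, $0\le d\le L$, and*
$$\mathbb E_{t,z}\,|b(r,\xi_r)-b(t,z)|\le L(T-t)^\gamma\qquad\text{for all } z \text{ and } t\le r\le T.$$
*Moreover, $\xi_T=\xi_{T-}$ almost surely when $\xi_0\sim\mu$.*

Here $\mathbb E_{t,z}$ refers to the process started at $\xi_t=z$. The regularity condition holds with $\gamma=1$ for jump processes with bounded rates and any $b=b(z)$. It holds with $\gamma=1/2$ for diffusions with bounded coefficients and Lipschitz $b$.

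## 3 Mapping Clones To Single-Cell Transitions

### 3.1 Continuing the sampling probability beyond one

For $0\le\varphi\le1$, let
$$F(\varphi)=1-\mathbb E\prod_{i\le N}\big(1-\varphi(Z_i)\big).$$
This is the probability of detecting the clone when a cell in state $z$ is detected with probability $\varphi(z)$. A constant $\varphi=\lambda$ is a sampling probability.

Consider clones in which exactly two cells are detected. When $\lambda$ is small, the two are typically distant members of a large clone. As $\lambda$ grows, they tend to be closer relatives. An experiment must stop at $\lambda=1$, but we show that $F$ extends analytically to all $\lambda>0$. In the extension, the common ancestor lives about $1/\lambda$ before the harvest. As $\lambda\to\infty$, the two cells therefore share their entire state, including its hidden part.

Precisely, we construct a finite measure $\nu_0$ on $E$ such that, for all $k\ge1$ and all bounded Borel $f_1,\dots,f_k$,
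$$\nu_0(f_1f_2\cdots f_k)=\lim_{\lambda\to\infty}\frac{\lambda^{k+1}}{k!}\sum_{I\subseteq\{1,\dots,k\}}(-1)^{|I|+1}F\Big(\lambda+\sum_{i\in I}f_i\Big).\tag{1}$$
The right side involves only *sums* of test functions, which correspond to assigning cells at random to different assays. The left side involves their *product*, which corresponds to running all the assays on one cell. We set $\nu=\nu_0/\nu_0(1)$.

### 3.2 Estimation via clone-size weights

Fix features $g,h:\mathcal X\to[-1,1]$, and consider the entry
$$\vartheta=\mathbb E_\nu\big[g(X)\langle Y,h\rangle\big]$$
of the state–fate moment matrix. From $n$ independent clones, we estimate it by
$$\hat\vartheta=\frac p{p_1}\cdot\frac{\sum_{\text{clones}}W_{K-1}\sum_{i\le K}g(X_i)\,\langle S_1,h\rangle}{\sum_{\text{clones}}W_{K-2}\,K(K-1)},\tag{2}$$
clipped to $[-\sqrt L,\sqrt L]$. With $W\equiv1$, this pairs all early and late cells of a clone in the usual way. Our weights alternate in sign and depend only on $n$. They are given in **Algorithm 1** in Appendix B.

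### 3.3 Identifiability and sample complexity

We say that the data *determine* a quantity if it takes the same value in any two models that satisfy Assumption 1 and have the same $p,p_1,\dots,p_m$ and the same law of the record. The two models may have different state spaces.

**Theorem 1.** *Under Assumption 1, formula (1) holds for a finite measure $\nu_0$ that depends only on $\mu,\xi,b,d$. Furthermore:*

1. *The data determine the same-cell law $\mathcal J(\nu)$.*
2. *$C^{-1}\le d\nu/d\pi\le C$ for a constant $C=C(L,T,\gamma)$.*
3. *If growth is neutral, then $\nu=\pi$.*

**Corollary 1.** *Let Assumption 1 hold, and let $\Psi$ be any measurable embedding of $\mathcal X$.*

1. *The transition laws $\mathbb P_\nu(Y\in\cdot\mid X)$ and $\mathbb P_\pi(Y\in\cdot\mid X)$ are equal if growth is neutral, or if $Y$ and $Z$ are independent given $X$. In all cases they are within a factor $C^2$ of each other.*
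2. *Among models with neutral growth, the data determine the population values of $I(X;Y)$ and $I(\Psi(X);Y)$. If two wells are identical ($H_1=H_2$), they also determine, for every bounded $u$, the variance $\operatorname{Var}_\pi\mathbb E[u(Y)\mid Z]$ explained by the full state.*
3. *With two identical wells and arbitrary growth, the data determine whether $Y$ and $Z$ are independent given $\Psi(X)$ under $\mathbb P_\pi$.*

To state rates, we measure how quickly a readout $f$ changes just before the harvest:
$$\omega_f(\tau)=\mathbb E\,\big|f(\xi_T)-\mathbb E[f(\xi_T)\mid\xi_{T-\tau}]\big|.$$
Let $\mathcal M(\gamma,L)$ be the class of models that satisfy Assumption 1, $\mathbb E[|Y|^2\mid Z=z]\le L$ for all $z$, and $\omega_{Qg}(\tau)\le L\tau^\gamma$ for all $\tau$. From now on, constants may also depend on $p$ and $p_1$.

**Theorem 2.** *For all large $n$,*
$$\sup_{\mathcal M(\gamma,L)}\mathbb E|\hat\vartheta-\vartheta|\le C\,\frac{(\log\log n)^{2\gamma+1}}{(\log n)^{2\gamma}}.$$
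*If $g$ and $h$ each take both values $\pm1$, then every estimator $\tilde\vartheta$ satisfies*
$$\sup_{\mathcal M(\gamma,L)}\mathbb E|\tilde\vartheta-\vartheta|\ge\frac{1}{C(\log n)^{2\gamma}}.$$
*The lower bound holds even on the subclass with $b\equiv1$ and $d\equiv0$.*

The next result shows that $\nu$ cannot be replaced by $\pi$ in the first part of Theorem 1.

**Theorem 3.** *There are two models satisfying Assumption 1, with $\mathcal X=\{-1,1\}$, that have the same law of the record and the same population law of $X$, but different transition functions $\mathbb E_\pi[Y(\cdot)\mid X]$.*

**Theorem 4.**

1. *On the subclass of $\mathcal M(\gamma,L)$ where $b$ and $d$ are given constants, some estimator has expected error at most $C(\log n)^{-2\gamma}$. For $b=1$ and $d=0$, this matches the lower bound of Theorem 2.*
2. *If in addition $\xi$ is a time-homogeneous jump process with total jump rate at most $L$, some estimator has expected error at most $Cn^{-\alpha}$. Neither $C$ nor $\alpha>0$ depends on the state space.*
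3. *Let Assumption 1 hold, with arbitrary growth and $\mathbb E[|Y|^2\mid Z]\le L$. Let $\Phi:\mathcal X\to\mathbb R^D$ be bounded, with the coordinates of $Q\Phi$ linearly independent in $L^2(\pi)$. Suppose that $\mathbb E[\langle Y,\Phi\rangle\mid Z]=\Theta^\top Q\Phi(Z)$ for a matrix $\Theta$. Then*
$$\hat\Theta=\frac p{p_1}\Big(\sum_{\text{clones}}\sum_{i\ne j}\Phi(X_i)\Phi(X_j)^\top\Big)^{-1}\sum_{\text{clones}}\sum_i\Phi(X_i)\langle S_1,\Phi\rangle^\top$$
*satisfies $\hat\Theta-\Theta=O_{\mathbb P}(n^{-1/2})$.*

Part 3 is a finite-feature model of the kind assumed by Wu et al. (2021). The correction replaces the second moment of the early features by their cross-moment between distinct cells of a clone.

## 4 Examples with Synthetic Dynamics

### 4.1 Pairing relatives can reverse the sign of a marker

Let $b=1$ and $d=0$. The founder carries a heritable uniform sign $a$. At time $T-u$, every living cell draws a new uniform sign $z$, which its descendants inherit. The profile $X\in\{\pm1\}$ has conditional mean $(2z+a)/3$. The fate is a single descendant whose profile $X'\in\{\pm1\}$ has conditional mean $(2z-a)/3$. For one cell, $\mathbb E_\pi[XX']=1/3$.

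The expected number of pairs whose common ancestor divides at time $T-\tau$ has density proportional to $e^\tau$. Hence the average of $XX'$ over all within-clone pairs converges to
$$\frac19\Big(4\,\frac{e^u-1}{e^T-1}-1\Big).$$
This is negative whenever $e^u-1<(e^T-1)/4$. By Theorem 2, the estimator (2) converges to $1/3$.

### 4.2 The reweighting under state-dependent growth

Suppose that states never change, $d=0$ and $b=b(z)$. Then
$$F(\varphi)=\int\frac{e^{bT}\varphi}{1+(e^{bT}-1)\varphi}\,d\mu,$$
and (1) gives $d\nu/d\pi\propto(e^{b(z)T}-1)^{-2}$. Thus $\nu$ favors slowly dividing cells, and may favor them strongly. It changes the frequencies of the states and leaves the behavior of each state unchanged.

## 5 Summary

Static barcodes identify how the profile of a cell relates to its own fate, even with hidden variables and unknown dynamics. The correction for divergence between relatives comes from the way clonal correlations vary with clone size. Without further structure, the number of clones required is exponential in a power of the inverse error, for every method.

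The results use two features of the Markov branching model: daughters inherit the state of the mother, and the division rate is bounded below. They do not cover asymmetric division or a minimum cell-cycle length. We have not evaluated the estimators on experimental data.

## A Background and Related Works

**Inference of cell dynamics.** The closest earlier theory is kin correlation analysis (Hormoz et al., 2016). It recovers transition rates from endpoint correlations between relatives, given the pedigrees and an observed finite Markov state. Xu et al. (2016) fit parametric branching models to barcode counts. Dragomir et al. (2022) identify finitely many hidden types from observed trees. For snapshots without barcodes, Lavenant et al. (2021) and Guan et al. (2025) prove recovery for observed diffusions with gradient drift. Theorem 1 requires no tree, no finite or observed state, and no form for the drift. Its target is also different: it recovers the joint law of the measurements without reconstructing the hidden dynamics.

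**Methods using lineage information.** CoSpar (Wang et al., 2022), LineageOT (Forrow & Schiebinger, 2021), CloneOT (Chen et al., 2026) and lineage inpainting (Gowri et al., 2026) select a coupling between time points through sparsity, a transport cost or a learned model. Huang (2026) asks empirically whether agreement with the fates of sisters measures dynamics. We know of no earlier identification theorem or minimax rate for the same-cell law with unrestricted hidden states.

**Sources of the techniques.** Equation (4) below is the classical generating-function equation of a branching process (Ikeda et al., 1968–1969). For nonnegative data it is also the log-Laplace equation of a superprocess (Etheridge, 2000), so its solvability for $\lambda>1$ is known. What we add is the limit (1) and its use for identification. Lambert & Stadler (2013) describe how neutral genealogies depend on the sampling probability. Extrapolation in sampling effort with alternating weights goes back to Good & Toulmin (1956), and Orlitsky et al. (2016) found its logarithmic range for unseen species. Extrapolating to a noiseless experiment is the principle of SIMEX (Cook & Stefanski, 1994). Our lower bound uses moment matching, as in Lepski et al. (1999). Theorem 4(3) uses a relative's measurement as an instrument, as in twin studies (Ashenfelter & Krueger, 1994).

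## B Implementation Details

**Algorithm 1** Clone2Cell

> **Input:** records of $n$ clones, features $g,h$, the ratio $p/p_1$, and the bound $L$.
>
> 1. Set $J=\lfloor(\log n)/8\rfloor$ and $\rho=J^{-20/J}$.
> 2. Set $W_0=1$, set $W_k=0$ for $k<0$ and $k>J$, and for $1\le k\le J$ set
> $$W_k=(-4)^k\sum_{j=k}^J\binom{j+k-1}{j-k}\rho^j.$$
> 3. Compute (2), taking the value $0$ if the denominator vanishes.
>
> **Output:** this value clipped to $[-\sqrt L,\sqrt L]$.

The weight $W_k$ is the degree-$J$ Taylor polynomial of $x(\zeta)^k$ evaluated at $\zeta=\rho$, where
$$x(\zeta)=-\frac{4\zeta}{(1-\zeta)^2},\qquad\lambda(\zeta):=p\,(1-x(\zeta))=p\Big(\frac{1+\zeta}{1-\zeta}\Big)^2.\tag{3}$$
The map $\lambda(\zeta)$ takes the unit disc onto $\mathbb C\setminus(-\infty,0]$. The algorithm makes one pass over the data, and the same weights serve every pair of features. The numerical constants are chosen to simplify the asymptotic proof.

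## C Proof of Theorems

### C.1 Conventions

Assumption 1 holds throughout. Write $c=b-d$ and $\tau=\tau_t=T-t$. Inside path expectations, $b_r$ means $b(r,\xi_r)$, and similarly for other functions. Path expectations without a subscript start from $\xi_0\sim\mu$, and $\mathcal F_t$ is the natural filtration. In the lemmas, $C$ and the constants in $\asymp$ depend only on $L,T,\gamma$. The norm $\|\cdot\|$ is the supremum norm.

We use the Feynman–Kac formula in the following form. If $u,V,s$ are bounded, possibly complex, and $u_t(z)=\mathbb E_{t,z}[u_T+\int_t^T(V_ru_r+s_r)\,dr]$, then
$$u_t(z)=\mathbb E_{t,z}\Big[e^{\int_t^TV}u_T+\int_t^Te^{\int_t^rV}s_r\,dr\Big].\tag{FK}$$

For $0\le\varphi\le1$, let $w_t(z)$ be the value of $F(\varphi)$ for a clone started at $(t,z)$. Conditioning on the first division or death gives the standard equation
$$w_t(z)=\mathbb E_{t,z}\Big[\varphi(\xi_T)+\int_t^T(c_rw_r-b_rw_r^2)\,dr\Big].\tag{4}$$
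Let $\mathcal D$ be the set of bounded complex Borel $\varphi$ for which (4) has a bounded solution $w^\varphi$ on $[0,T]\times E$. We extend $F$ to $\mathcal D$ by $F(\varphi)=\mu(w_0^\varphi)$.

### C.2 Lemmas

We first show that the extension exists on a large domain.

**Lemma 1.** *The set $\mathcal D$ is open, and $w^\varphi$ is unique and holomorphic in $\varphi$.*

1. *If $\operatorname{Re}\varphi\ge0$, then $\varphi\in\mathcal D$ and $\|w^\varphi\|\le e^{LT}\|\varphi\|$.*
2. *If $\operatorname{Im}\varphi\ge\eta$ or $\operatorname{Im}\varphi\le-\eta$ for some $\eta>0$, then $\varphi\in\mathcal D$ and $\|w^\varphi\|\le e^{LT}\|\varphi\|^2/\eta$.*

*Proof.* Uniqueness follows from Gronwall's inequality. Equation (4) is a polynomial equation between Banach spaces. Its derivative in $w$ is the identity minus a Volterra operator, so it is invertible. The implicit function theorem gives openness and holomorphy.

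By Picard iteration, a solution continues backward in time as long as it stays bounded. It therefore suffices to prove the bounds on any interval of existence. Write $w=x+iy$. By (FK),
$$w_t(z)=\mathbb E_{t,z}\big[e^{\int_t^T(c-bw)}\varphi(\xi_T)\big].\tag{5}$$

For part 1, $x$ solves the linear equation with $V=c-bx$ and $s=by^2\ge0$. Hence $x\ge0$, and (5) gives the bound.

For part 2, by conjugation we may assume $\operatorname{Im}\varphi\ge\eta$. By (FK), $y_t=\mathbb E_{t,z}[e^{\int(c-2bx)}\operatorname{Im}\varphi]$. Applying Cauchy–Schwarz to (5) gives
$$|w_t|^2\le y_t\;\mathbb E_{t,z}\Big[e^{\int c}\frac{|\varphi|^2}{\operatorname{Im}\varphi}\Big]\le|w_t|\,\frac{e^{LT}\|\varphi\|^2}{\eta}.\qquad\square$$

For a constant $\lambda>0$, the solution $w^\lambda$ is real by uniqueness and positive by (5). For $\lambda\ge0$, define
$$A_{t,r}=\exp\Big(-\int_t^rb_uw^\lambda_u\,du\Big),\qquad M_{t,r}f(z)=\mathbb E_{t,z}\big[e^{\int_t^rc}A_{t,r}^2\,f(\xi_r)\big].$$
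The next lemma controls these weights uniformly over paths.

**Lemma 2.** *Let $\lambda\ge1$ and $\varepsilon=1/\lambda$. On $[0,T)\times E$,*
$$\Big|bw^\lambda-\frac b{\varepsilon+\tau b}\Big|\le C\tau^{\gamma-1}.\tag{6}$$
*On every path, $A_{t,r}\asymp(1+\lambda\tau_r)/(1+\lambda\tau_t)$.*

*Proof.* Write $w=w^\lambda$, fix $(t,z)$, and put $D_r=A_{t,r}\,w_r(\xi_r)/w_t(z)$. By (5) and the Markov property, $\mathbb E_{t,z}[e^{\int_t^rc}D_r]=1$. Hence $e^{-L\tau}\le\mathbb E_{t,z}D_r\le e^{L\tau}$.

On every path, $A_{t,T}+\int_t^Tb_rw_rA_{t,r}\,dr=1$. Dividing by $w_t(z)$ and taking expectations gives
$$\frac1{w_t(z)}=\varepsilon\,\mathbb E_{t,z}D_T+\int_t^T\mathbb E_{t,z}[b_rD_r]\,dr.$$
It follows that $1/w_t\asymp\varepsilon+\tau$, and that
$$\Big|\frac1{w_t(z)}-\varepsilon-\tau b(t,z)\Big|\le C\tau(\varepsilon+\tau)+\int_t^T\mathbb E_{t,z}\big[D_r\,|b_r-b(t,z)|\big]\,dr.\tag{7}$$

Since $A\le1$, we have $D_r\le C(\varepsilon+\tau)/(\varepsilon+\tau_r)\le C\tau/\tau_r$. The integrand in (7) is therefore at most
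$$C\min\{1,\tau^{1+\gamma}/\tau_r\}\le C(\tau^{1+\gamma}/\tau_r)^{1/2},$$
and the integral is at most $C\tau^{1+\gamma/2}$. This proves (6) with $\gamma/2$ in place of $\gamma$. Consequently,
$$\Big|bw-\frac1{\varepsilon+\tau}\Big|\le C\tau^{\gamma/2-1}+\frac{C\varepsilon}{(\varepsilon+\tau)^2}.$$
The right side has integral at most $C$, which proves the claim about $A_{t,r}$.

That claim gives $D_r\le C$. The integral in (7) is then at most $C\tau^{1+\gamma}$, and (6) follows. $\square$

**Lemma 3.** *For $\lambda\ge0$ and $k\ge1$, the derivative $(-1)^{k-1}D^kF(\lambda)$ is integration against a finite, positive, symmetric measure $\Gamma_k^\lambda$ on $E^k$. We have $\Gamma_1^\lambda(f)=\mu M_{0,T}f$ and*
$$\Gamma_2^\lambda(f\otimes g)=2\int_0^T\mu M_{0,t}\big(b_t\,M_{t,T}f\,M_{t,T}g\big)\,dt.\tag{8}$$
*For $\lambda\ge1$, $\Gamma_k^\lambda(E^k)\le k!\,C^k\lambda^{-k-1}$.*

*Proof.* For small $\varphi$, the difference $u=w^\lambda-w^{\lambda-\varphi}$ solves the linear equation with $V=c-2bw^\lambda$ and $s=bu^2$. Apply (FK), and expand $u=\sum_ku^{(k)}$ in homogeneous polynomials of $\varphi$. This gives
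$$u^{(1)}_t=M_{t,T}\varphi,\qquad u^{(k)}_t=\sum_{j=1}^{k-1}\int_t^TM_{t,r}\big(b_r\,u_r^{(j)}u_r^{(k-j)}\big)\,dr.$$
By induction, $u^{(k)}_t(z)$ integrates $\varphi^{\otimes k}$ against a positive kernel. Symmetrizing $k!\,\mu(u_0^{(k)})$ gives $\Gamma_k^\lambda$ and the two formulas.

Let $\lambda\ge1$ and $\|u\|_*=\sup_{t,z}(1+\lambda\tau_t)^2|u_t(z)|$. Lemma 2 and the bound $\int_0^T(1+\lambda\tau)^{-2}d\tau\le1/\lambda$ give
$$\|u^{(1)}\|_*\le C\|\varphi\|,\qquad\|u^{(k)}\|_*\le\frac C\lambda\sum_{j=1}^{k-1}\|u^{(j)}\|_*\|u^{(k-j)}\|_*.$$
This is the Catalan recursion, so $\|u^{(k)}\|_*\le C^k\lambda^{1-k}\|\varphi\|^k$. Now take $\varphi=1$ and $t=0$. $\square$

Differentiating the original definition of $F$ shows that, for $0\le\lambda<1$,
$$\Gamma_2^\lambda(f\otimes g)=\mathbb E\Big[(1-\lambda)^{N-2}\sum_{i\ne j}f(Z_i)g(Z_j)\Big].\tag{9}$$
The case $\lambda=0$ follows by continuity, since $N$ is dominated by a Yule population and has all moments. In the same way, $\pi(f)\,\mathbb EN=\Gamma_1^0(f)=\mathbb E[e^{\int_0^Tc}f(\xi_T)]$.

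We now show that the pair measure concentrates on identical states.

**Lemma 4.** *There is a measure $\nu_0$ with $d\nu_0/d\pi\asymp1$ such that, for $\lambda\ge2$ and Borel $f,g:E\to[-1,1]$,*
$$\big|\lambda^3\Gamma_2^\lambda(f\otimes g)-2\nu_0(fg)\big|\le C\,\delta_g(\lambda),\qquad\delta_g(\lambda)=\frac{\log\lambda}{\lambda^\gamma}+\int_0^T\frac{\lambda\,\omega_g(\tau)}{(1+\lambda\tau)^2}\,d\tau.$$
*For every such $g$, $\delta_g(\lambda)\to0$. If growth is neutral, $\nu_0$ is proportional to $\pi$.*

*Proof.* Put $\beta=b(T,\xi_T)$. Then
$$\log\big[A_{t,T}(1+\lambda\tau\beta)\big]=-\int_t^T\Big(b_rw^\lambda_r-\frac\beta{\varepsilon+\tau_r\beta}\Big)dr.$$
By (6), the integrand is at most $C\tau_r^{\gamma-1}+C\varepsilon|b_r-\beta|/(\varepsilon+\tau_r)^2$ in absolute value. The logarithm is thus bounded, and by Assumption 1 its $L^1$ norm is at most $C\tau^\gamma$.

Consider
$$R_1=b_te^{\int_t^Tc}A_{t,T}^2\,g(\xi_T),\qquad R_2=\frac{\beta\,g(\xi_T)}{(1+\lambda\tau\beta)^2},\qquad R_3=\frac{b_t\,\mathbb E[g(\xi_T)\mid\xi_t]}{(1+\lambda\tau b_t)^2}.$$
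The function $y\mapsto y(1+\lambda\tau y)^{-2}$ has derivative $O((1+\lambda\tau)^{-2})$ on $[1/L,L]$, and $\mathbb E|b_t-\beta|\le L\tau^\gamma$. Hence
$$\mathbb E|R_1-R_2|+\mathbb E|R_2-R_3|\le C\,\frac{\tau^\gamma+\omega_g(\tau)}{(1+\lambda\tau)^2}.$$
Now $b_tM_{t,T}g(\xi_t)=\mathbb E[R_1\mid\mathcal F_t]$, and $R_3$ is $\mathcal F_t$-measurable. Conditional expectation contracts $L^1$, so the same bound holds for $\mathbb E|b_tM_{t,T}g(\xi_t)-R_2|$.

We integrate this bound in $t$, using
$$\int_0^T\frac{\lambda\beta\,d\tau}{(1+\lambda\tau\beta)^2}=1-\frac1{1+\lambda T\beta},\qquad\int_0^T\frac{\lambda\tau^\gamma\,d\tau}{(1+\lambda\tau)^2}\le\frac{\log(1+\lambda T)}{\lambda^\gamma}.$$
The result is
$$\mathbb E\Big|\lambda\int_0^Tb_tM_{t,T}g(\xi_t)\,dt-g(\xi_T)\Big|\le C\delta_g(\lambda).$$

Let $\Lambda=\lambda^2e^{\int_0^Tc}A_{0,T}^2$. By Lemma 2, $\Lambda\asymp1$ on every path. Lemma 3 and the Markov property give
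$$\lambda^2\Gamma_1^\lambda(f)=\mathbb E[\Lambda f(\xi_T)],\qquad\lambda^3\Gamma_2^\lambda(f\otimes g)=2\,\mathbb E\Big[\Lambda f(\xi_T)\,\lambda\int_0^Tb_tM_{t,T}g(\xi_t)\,dt\Big].$$
Therefore
$$\big|\lambda^3\Gamma_2^\lambda(f\otimes g)-2\lambda^2\Gamma_1^\lambda(fg)\big|\le C\delta_g(\lambda).\tag{10}$$

Take $g=1$, for which $\omega_g=0$. Since $\partial_\lambda\Gamma_1^\lambda(f)=-\Gamma_2^\lambda(f\otimes1)$, inequality (10) says that
$$\big|\partial_\lambda\big(\lambda^2\Gamma_1^\lambda(f)\big)\big|\le C\lambda^{-1-\gamma}\log\lambda,$$
uniformly in $|f|\le1$. Thus $\lambda^2\Gamma_1^\lambda$ converges in total variation to a measure $\nu_0$, with error at most $C\lambda^{-\gamma}\log\lambda$. Together with (10), this proves the main estimate.

The density bound follows from $\Lambda\asymp1$. Under neutral growth, $\Lambda$ and $e^{\int c}$ are deterministic, so both $\nu_0$ and $\pi$ are proportional to the law of $\xi_T$.

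Finally, as $t\uparrow T$, the martingale $\mathbb E[g(\xi_T)\mid\mathcal F_t]$ converges in $L^1$ to $\mathbb E[g(\xi_T)\mid\mathcal F_{T-}]$. This limit equals $g(\xi_T)$, because $\xi_T=\xi_{T-}$ almost surely. So $\omega_g(\tau)\to0$ as $\tau\to0$, and $\delta_g(\lambda)\to0$. $\square$

**Lemma 5.** *Formula (1) holds.*

*Proof.* We first show that
$$\lambda^{k+1}\Gamma_k^\lambda(f_1\otimes\dots\otimes f_k)\to k!\,\nu_0(f_1\cdots f_k).\tag{11}$$
The cases $k=1,2$ were proved in Lemma 4. For fixed $f,g$, Taylor's formula gives
$$\lambda^3\Gamma_2^{\lambda(1-x)}(f\otimes g)=\sum_{j\ge0}\frac{x^j}{j!}\,\lambda^{j+3}\,\Gamma_{j+2}^\lambda(f\otimes g\otimes1^{\otimes j}).$$
By Lemma 3, these power series are uniformly bounded on a fixed complex disc about $0$. By Lemma 4, they converge to $2\nu_0(fg)(1-x)^{-3}$ for real $x$ in that disc. Vitali's theorem implies that their coefficients converge, so
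$$\lambda^{k+1}\Gamma_k^\lambda(f\otimes g\otimes1^{\otimes(k-2)})\to k!\,\nu_0(fg).$$

Expanding the square and using symmetry, we get
$$\lambda^{k+1}\int\big(f(z_i)-f(z_1)\big)^2\,d\Gamma_k^\lambda\to0.$$
The measures $\lambda^{k+1}\Gamma_k^\lambda$ are positive and have bounded mass. By Cauchy–Schwarz, we may therefore replace each $f_i(z_i)$ by $f_i(z_1)$ in (11) at a cost $o(1)$. This proves (11).

For $\|\varphi\|<\lambda$, Lemma 1 gives the convergent expansion
$$F(\lambda+\varphi)=F(\lambda)+\sum_{j\ge1}\frac{(-1)^{j-1}}{j!}\,\Gamma_j^\lambda(\varphi^{\otimes j}).$$
The alternating sum in (1) annihilates the terms of degree less than $k$. By polarization, the term of degree $k$ contributes $\Gamma_k^\lambda(f_1\otimes\dots\otimes f_k)$. By Lemma 3, the higher terms contribute $O(\lambda^{-k-2})$. Now apply (11). $\square$

### C.3 Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Formula (1) and parts 2 and 3 follow from Lemmas 4 and 5.

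For part 1, take Borel $v:\mathcal X\to[0,1]$ and $h_j:\mathcal X\to[0,\infty)$. Put $e_j(z)=\int(1-e^{-\langle y,h_j\rangle})\,H_j(z,dy)$. Cells are allocated and measured independently, so
$$\mathbb E\Big[\prod_{i\le K}v(X_i)\prod_{j\le m}e^{-\langle S_j,h_j\rangle}\Big]=1-F\Big(p(1-Qv)+\sum_jp_je_j\Big).\tag{12}$$

Let $g_1,\dots,g_k:\mathcal X\to[0,1]$, $\eta=p/(2k)$ and $0<\lambda<p/2$. Given $I\subseteq\{1,\dots,k\}$ and $I'\subseteq\{1,\dots,m\}$, choose
$$v=1-\frac1p\Big(\lambda+\eta\sum_{i\in I}g_i\Big),$$
and replace $h_j$ by $0$ for $j\notin I'$. By (12), the data determine
$$F\Big(\lambda+\sum_{i\in I}\eta\,Qg_i+\sum_{j\in I'}p_je_j\Big)\qquad\text{for }0<\lambda<p/2.$$
By Lemma 1, this function of $\lambda$ is analytic on $(0,\infty)$, so it is determined for all $\lambda>0$.

Formula (1) then determines $\nu_0\big(\prod_{i\le k}Qg_i\prod_{j\in I'}e_j\big)$, and in particular $\nu_0(1)$. The ratio of these two numbers is
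$$\mathbb E_\nu\Big[\prod_{i\le k}g_i(X^{(i)})\prod_{j\in I'}\big(1-e^{-\langle Y_j,h_j\rangle}\big)\Big].$$
Laplace functionals determine laws of point measures. Hence these expectations, over all $k,g_i,h_j$ and $I'$, determine $\mathcal J(\nu)$. $\square$

*Proof of Corollary 1.* Let $\varrho=d\nu/d\pi$. Bayes' formula gives
$$\mathbb P_\nu(Y\in A\mid X)=\frac{\mathbb E_\pi[\varrho(Z)H_1(Z,A)\mid X]}{\mathbb E_\pi[\varrho(Z)\mid X]}.$$
This equals $\mathbb P_\pi(Y\in A\mid X)$ if $\varrho=1$, or if $H_1(Z,A)$ is almost surely a function of $X$. The bounds on $\varrho$ give the rest of part 1.

Part 2 follows from $\nu=\pi$ and the identity $\operatorname{Var}\mathbb E[u(Y)\mid Z]=\operatorname{Cov}(u(Y_1),u(Y_2))$.

In part 3, conditional independence means that each $H_1(Z,A)$ is almost surely a function of $\Psi(X)$. This property is the same under the equivalent laws $\mathbb P_\pi$ and $\mathbb P_\nu$. By the equality case of Jensen's inequality, it holds if and only if
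$$\mathbb P_\nu(Y_1\in A,\,Y_2\in A)=\mathbb E_\nu\big[\mathbb P_\nu(Y_1\in A\mid\Psi(X))^2\big]\quad\text{for all }A.$$
Both sides are functions of $\mathcal J(\nu)$. $\square$

### C.4 Proof of Theorem 2

**Upper bound.** Let $f(z)=\mathbb E[\langle Y,h\rangle\mid Z=z]$. Then $|f|\le\sqrt L$ and $\vartheta=\nu(f\,Qg)$. Put
$$U=\sum_{i\le K}g(X_i)\langle S_1,h\rangle,\qquad a_k=\mathbb E[U\mathbf 1\{K=k+1\}].$$
We have $\mathbb EU^2\le L\,\mathbb EN^4\le C$. Sum over the choice of one sequenced cell and one cell in well 1, and use (9). For $0\le x\le1$, this gives
$$\sum_{k\ge0}a_kx^k=pp_1\,\Gamma_2^{p(1-x)}(f\otimes Qg),\qquad\mathbb E[x^{K-2}K(K-1)]=p^2\,\Gamma_2^{p(1-x)}(1\otimes1).\tag{13}$$

Let $G(\zeta)=-D^2F(\lambda(\zeta))[f,Qg]$. By Lemma 1, $G$ is holomorphic in the unit disc. By (3) and (13), $\mathbb E[W_{K-1}U]/(pp_1)$ is the degree-$J$ Taylor polynomial of $G$ evaluated at $\rho$.

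*Truncation error.* Let $\lambda=\lambda(\zeta)$, and let $\Delta$ be its distance to $(-\infty,0]$. Either $\operatorname{Re}\lambda\ge\Delta/\sqrt2$ or $|\operatorname{Im}\lambda|\ge\Delta/\sqrt2$. Lemma 1 therefore gives $|F(\varphi)|\le C|\lambda|^2/\Delta$ whenever $\|\varphi-\lambda\|\le\Delta/2$. By Cauchy's estimate, $|G(\zeta)|\le C|\lambda|^2/\Delta^3$.

With $\sigma=(1+\zeta)/(1-\zeta)$, we have $|\lambda|\le4p(1-|\zeta|)^{-2}$ and
$$\Delta=p\inf_{y\in\mathbb R}|\sigma+iy|\,|\sigma-iy|\ge p(\operatorname{Re}\sigma)^2\ge p(1-|\zeta|)^2/4.$$
So $|G(\zeta)|\le C(1-|\zeta|)^{-10}$, and the $j$th Taylor coefficient of $G$ is $O(j^{10})$. Since $\rho^J=J^{-20}$, the truncation error is at most $C\sum_{j>J}j^{10}\rho^j\le CJ^{-9}$.

*Sampling error.* On $|\zeta|=1/6$ we have $|x(\zeta)|<1$. Cauchy's estimate gives $|W_k|\le\sum_{j\le J}6^j\le6^{J+1}$. The empirical mean of $W_{K-1}U$ thus has standard deviation at most $C6^Jn^{-1/2}\le Cn^{-1/4}$.

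*Conclusion.* Let $\lambda_n=\lambda(\rho)\asymp(J/\log J)^2$, and multiply that empirical mean by $\lambda_n^3/(2pp_1)$. By Lemma 4, the result estimates $\nu_0(f\,Qg)$ with expected error at most
$$C\Big(\frac{\log\lambda_n}{\lambda_n^{\gamma}}+\lambda_n^3J^{-9}+\lambda_n^3n^{-1/4}\Big)\le C\,\frac{(\log J)^{2\gamma+1}}{J^{2\gamma}}.$$
By the same argument, $\lambda_n^3/(2p^2)$ times the empirical mean of $W_{K-2}K(K-1)$ estimates $\nu_0(1)$ within the same bound. The clipped ratio of the two estimates is $\hat\vartheta$. Since $\nu_0(1)\ge1/C$, its error is at most $C$ times the sum of the two errors.

**Lower bound.** Take $b=1$, $d=0$ and $q=1-e^{-T}$. The state is $(v,z)$, where $v\in[0,q/2]$ is heritable and constant, and initially $z=0$. If $v>0$, each cell alive at time $T+\log(1-v)$ draws an independent uniform sign $z$, which its descendants keep. If $v=0$, nothing happens.

A sequenced cell has $g(X)=\pm1$ with mean $z$. A cell in any well leaves one descendant, at which $h=\pm1$ with mean $z$. In each case we use two fixed profiles. Growth is neutral, so $\vartheta=\pi(z^2)=\mu(v>0)$.

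Fix $v>0$. The probability that $j$ cells draw signs, and then have families of sizes $n_1,\dots,n_j$ with sum $N$, is
$$e^{-T}(q-v)^{j-1}v^{N-j}.$$
Given these sizes, the law of the record does not depend on $v$. So for every event $A$, the probability
$$\mathbb P(\text{record}\in A,\ N\le k+1\mid v)$$
is a polynomial in $v$ of degree at most $k$. This polynomial is also correct at $v=0$. Indeed, it then gives weight only to families of size one, whose outcomes are independent fair signs, exactly as when $z=0$.

Let $R$ be a polynomial of degree at most $k$ with $R(0)=1$. By Markov's polynomial inequality, $|R|\ge1/2$ on a subinterval of $[0,q/2]$ of length $q/(8k^2)$. Hence $\sup v^\gamma|R(v)|\ge k^{-2\gamma}/C$. In other words, $v^\gamma$ is at distance at least $k^{-2\gamma}/C$ from the span of $v^{\gamma+1},\dots,v^{\gamma+k}$ in $C[0,q/2]$.

By Hahn–Banach, there is a signed measure $\sigma=\sigma_+-\sigma_-$ of total variation one that annihilates this span and satisfies $\int v^\gamma d\sigma\ge k^{-2\gamma}/C$. Define two founder laws for $v$ by
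$$\mu_\pm=v^\gamma\sigma_\pm(dv)+\Big(1-\int v^\gamma d\sigma_\pm\Big)\delta_0.$$
Both models lie in $\mathcal M(\gamma,L)$, because $\omega_{Qg}(\tau)\le\mu_\pm(0<v\le\tau)\le\tau^\gamma$. Their values of $\vartheta$ differ by at least $k^{-2\gamma}/C$.

The laws $\mu_\pm$ agree on polynomials of degree at most $k$. The laws of $n$ records therefore differ in total variation by at most $n\,\mathbb P(N>k+1)=nq^{k+1}$. Choose $k=\lceil\log(2n)/\log(1/q)\rceil$, so that this is at most $1/2$. Le Cam's two-point inequality completes the proof. $\square$

### C.5 Proof of Theorem 3

*Proof.* Take $T=2$. A cell carries a value $z\in[-2,2]$, a heritable rate $b=d=\beta$ and a heritable label, *frozen* or *switching*. Its profile $X$, and the profile $X'$ of its single descendant in any well, are signs with mean $z/2$. By (12), the law of the record depends only on the values of $F$ at affine functions $\varphi(z)=s+tz$ that are nonnegative on $[-2,2]$.

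In a frozen clone, $z$ never changes. Solving (4) with $B=2\beta$ gives
$$F(\varphi)=F_{B,z}(\varphi):=\frac{\varphi(z)}{1+B\varphi(z)}.$$
In a switching clone, cells start at $z_0$, and at time $1$ each moves to $z_0\pm1$ with equal probability. Solving (4) on the two time intervals gives $F(\varphi)=\beta^{-1}F_*(\beta(s+tz_0),\beta t)$, where
$$F_*(s,t)=\frac12-\frac12\cdot\frac{1+s}{(1+s)(1+2s)-2t^2}.$$
We will express a mixture of switching clones as a signed mixture of frozen ones.

*Step 1: an integral representation.* The last denominator equals $(1+3s/2)^2-s^2/4-2t^2$. If $\omega$ is uniform on the unit sphere of $\mathbb R^3$ and $a>|V|$, then $(a^2-|V|^2)^{-1}=\mathbb E(a+V\cdot\omega)^{-2}$. The reciprocal of the denominator is thus $\mathbb E\,e(x(\omega))^2$, where
$$e(x)=\frac1{1+sx_1+tx_2},\qquad x(\omega)=\Big(\frac{3+\omega_1}2,\ \sqrt2\,\omega_2\Big).$$
These points satisfy $1\le x_1\le2$ and $|x_2|\le x_1$. Also,
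$$(1+s)e^2=(1+x\cdot\nabla-\partial_{x_1})\,e.$$
Hence $F_*=\frac12-\langle\Xi,e\rangle$ for a compactly supported distribution $\Xi$ that does not depend on $(s,t)$. Setting $s=t=0$ shows that $\langle\Xi,1\rangle=\frac12$. In the coordinates $x=(B,Bz)$ we have $1-e=B\,F_{B,z}(\varphi)$. Therefore
$$F_*(s,t)=\langle B\,\Xi,\ F_{B,z}(\varphi)\rangle,$$
with support in $[1,2]\times[-1,1]$.

*Step 2: smoothing.* Passing to general $(\beta,z_0)$ replaces $F_{B,z}$ by $F_{\beta B,\,z+z_0}$. Draw $(\beta,z_0)$ from a smooth density with compact support in $(1,2)\times(-1,1)$. This convolves $B\,\Xi$ with a smooth function on the group $(0,\infty)\times\mathbb R$. So the resulting mixture of switching clones satisfies
$$F_{\rm sw}(\varphi)=\iint k(B,z)\,F_{B,z}(\varphi)\,dB\,dz\tag{14}$$
for all the affine $\varphi$ above, where $k$ is a smooth real function supported in $[1,4]\times[-2,2]$. Comparing first-order terms at $\varphi=0$ gives $\iint k=1$ and $\iint zk=\mathbb Ez_0$.

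*Step 3: the second moment.* Apply the operation $-\int_0^\infty\partial_t^2|_{t=0}\,ds$ to (14). It sends $F_{B,z}$ to
$$\int_0^\infty\frac{2Bz^2}{(1+Bs)^3}\,ds=z^2.$$
Since $F_*$ is even in $t$ and $F_*(s,0)=s/(1+2s)$, it sends the function of a switching clone to
$$z_0^2+\int_0^\infty\frac{2\,ds}{(1+s)(1+2s)^2}=z_0^2+2-2\log2.$$
Thus $\iint z^2k=\mathbb Ez_0^2+2-2\log2$. In contrast, the population mean of $z^2$ in the switching mixture is $\mathbb Ez_0^2+1$.

*Step 4: the two models.* Model I combines the switching mixture, with weight one, and frozen clones, with density $k_-$. Model II consists of frozen clones with density $k_+$. Normalize both by $\iint k_+=1+\iint k_-$. Both satisfy Assumption 1 with $L=2$.

By (14), their records have the same law. Every clone has mean size one, so the two values of $\pi(z)$ agree, while the two values of $\pi(z^2)$ differ by $(2\log2-1)/\iint k_+>0$. Hence the laws of $X$ agree, and the values of $\mathbb E_\pi[XX']=\pi(z^2)/4$ differ. $\square$

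### C.6 Proof of Theorem 4

*Proof.* For parts 1 and 2, keep $f$ and $a_k$ from Section C.4. Define
$$\kappa(\tau)=\mathbb E\Big[\mathbb E[f(\xi_T)\mid\xi_{T-\tau}]\;\mathbb E[Qg(\xi_T)\mid\xi_{T-\tau}]\Big].$$
Growth is neutral, so $\vartheta=\kappa(0)$.

Let $B(\tau)=b\int_0^\tau e^{cr}dr$. Then $w_t^\lambda=\lambda e^{c\tau}/(1+\lambda B(\tau))$, and (8) becomes
$$\Gamma_2^\lambda(f\otimes Qg)=\frac{2e^{cT}}{(1+\lambda B(T))^2}\int_0^T\frac{\kappa(\tau)\,dB(\tau)}{(1+\lambda B(\tau))^2}.$$
Change variables to $u=pB/(1+pB)$, which ranges over $[0,q]$ with $q=u(T)$, and regard $\kappa$ as a function of $u$. For $\lambda=p(1-x)$ we have $1+\lambda B=(1+pB)(1-xu)$. Comparing coefficients in (13), with $a_{-1}=a_{-2}=0$, gives
$$(k+1)\int_0^q\kappa\,u^k\,du=\frac{a_k-2qa_{k-1}+q^2a_{k-2}}{2p_1e^{cT}(1-q)^2}.$$

A polynomial $R$ of degree at most $J$ has coefficients bounded by $C^J\sup_{[0,q]}|R|$. Consequently, $\int_0^q\kappa R\,du$ has an unbiased estimator with standard deviation at most $C^Jn^{-1/2}\sup_{[0,q]}|R|$. It remains to choose $R$.

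*Part 1.* We have $|\kappa(\tau)-\vartheta|\le\sqrt L\,\omega_{Qg}(\tau)\le Cu^\gamma$. Define a polynomial of degree $3(J-1)$ by
$$R_0(q\sin^2\theta)=\Big(\frac{\sin J\theta}{\sin\theta}\Big)^6.$$
It satisfies $0\le R_0(u)\le\min\{J^6,(q/u)^3\}$ and $\int_0^qR_0\ge J^4/C$. With $R=R_0/\int_0^qR_0$, the bias is at most $C\int_0^qu^\gamma R\,du\le CJ^{-2\gamma}$. Take $J$ to be a sufficiently small multiple of $\log n$.

*Part 2.* The generator $\mathcal A$ of $\xi$ has norm at most $2L$, and
$$\kappa(\tau)=\mu\,e^{(T-\tau)\mathcal A}\big[(e^{\tau\mathcal A}f)(e^{\tau\mathcal A}Qg)\big].$$
This function is entire, and it is locally bounded uniformly over the class. The inverse map $u\mapsto\tau$ is analytic near $[0,q]$. By Bernstein's approximation theorem, $\kappa$ is within $Ce^{-J/C}$ of a polynomial in $u$ of degree $J$.

Take $R=\sum_{j\le J}\ell_j(0)\ell_j$, where $\ell_j$ are the orthonormal Legendre polynomials on $[0,q]$. Integration against $R$ evaluates polynomials of degree at most $J$ at $0$, and $|R|\le CJ^2$ on $[0,q]$. The total error is at most $CJ^2(e^{-J/C}+C^Jn^{-1/2})$. Again take $J$ to be a sufficiently small multiple of $\log n$.

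*Part 3.* Let $G$ be the matrix with entries $\Gamma_2^0(Q\Phi_k\otimes Q\Phi_l)$. By (9), the summands of the two sums over clones in $\hat\Theta$ have expectations $p^2G$ and $pp_1G\Theta$. Both have finite variance. By the central limit theorem, it suffices to show that $G$ is positive definite.

Let $v\ne0$ and $f=v^\top Q\Phi$. By (8),
$$v^\top Gv=2\int_0^T\mathbb E\Big[e^{\int_0^tc}\,b_t\,\big(M_{t,T}f(\xi_t)\big)^2\Big]dt,$$
where $M$ is taken at $\lambda=0$. As $t\uparrow T$, we have $M_{t,T}f(\xi_t)\to f(\xi_T)$ in $L^1$, by the last paragraph of the proof of Lemma 4. The limit is not almost surely zero, because the law of $\xi_T$ is equivalent to $\pi$ and the coordinates of $Q\Phi$ are linearly independent in $L^2(\pi)$. Hence $v^\top Gv>0$. $\square$
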